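\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\1}{\mathbf{1}}
\newcommand{\DD}{\mathcal{D}}

\begin{document}

\begin{center}
{\Large\bf The minimax expected length of variable-width confidence intervals
based on penalized maximum likelihood estimators}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\large ABSTRACT}\end{center}

\noindent Consider a confidence interval for a normal regression coefficient that
must always contain the hard-thresholding, LASSO, adaptive LASSO or SCAD estimate.
Farchione and Kabaila, 2010, showed that tuning for consistent model selection
makes the expected length of any such interval diverge, relative to that of the
standard interval, along a certain parameter sequence. Under the same assumptions,
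and for each of the four estimators, we find the smallest possible maximum expected
length up to an additive error that tends to zero. In standard error units, with
threshold $\tau$ and confidence level $\gamma$, the leading term is $\gamma\tau$.
The next term is $\gamma\sqrt{2\log\tau}$ for the three continuous estimators and
is asymptotic to $-\frac12\gamma\sqrt{2\log\tau}$ for hard thresholding. The ranking
of the estimators is the reverse of the one found by P\"otscher and Schneider, 2010,
for fixed-width intervals. For the LASSO we find the minimax expected length
exactly, for every sample size and every tuning parameter. The error variance is
unknown throughout.

\section{Introduction}

Hard thresholding, the LASSO (Tibshirani \cite{Tib}), the adaptive LASSO (Zou
\cite{Zou}) and SCAD (Fan and Li \cite{FL}) estimate small regression coefficients
by zero. It is natural to require that a confidence interval reported with one of
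these estimates should contain it. We study the cost of this requirement in normal
linear regression with orthogonal regressors. Let $\gamma=1-\alpha$ be the confidence
level and $\tau$ the threshold. Both $\tau$ and interval lengths are measured in
standard deviations of the maximum likelihood estimator, so that $\tau\to\infty$
under consistent model selection.

P\"otscher and Schneider \cite{PS} treat intervals whose endpoints are at fixed
distances from the estimate. For known variance, the shortest such interval has
length $2\tau+2\Phi^{-1}(\gamma)+o(1)$ for hard thresholding, the LASSO and the
adaptive LASSO. For each $\tau$, the LASSO gives the shortest interval and hard
thresholding the longest. Schneider \cite{Sch} extends this work to high-dimensional
models, and Ewald and Schneider \cite{ES} and Amann and Schneider \cite{AS} extend it
to correlated regressors. These papers place a set of prescribed shape around the
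estimate. Farchione and Kabaila \cite{FK12} study variable-width intervals centred
on the SCAD estimate numerically.

Less is known when the only requirement is that the interval contain the estimate.
P\"otscher \cite{Pot} shows, in general models, that confidence sets containing a
sparse estimator are of larger order than standard ones. Theorem 1 of Farchione and
Kabaila \cite{FK10} states that, at a parameter value equal to half the threshold,
the ratio of the expected length to that of the standard interval tends to infinity.
Moving this parameter value towards the threshold in their proof gives the lower
bound $(1-o(1))\gamma\tau$ for the maximum expected length (see also Remark 6 of
\cite{Pot}). This is less than half the fixed-width length, and it does not
distinguish between the estimators.

How short can a variable-width interval be, and does the estimator matter? In
Section 3 we determine the minimax expected length up to $o(1)$. The four
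estimators share the leading term $\gamma\tau$, and the later terms put hard
thresholding ahead of the adaptive LASSO, and the adaptive LASSO ahead of the LASSO.
We also find, up to $O(1)$, the smallest expected length at a given parameter value,
including the one used in \cite{FK10}. Section 4 gives an exact finite-sample
formula for the LASSO, which covers conservative model selection. Section 5 treats
intervals with monotone endpoints. The proofs are in the appendices.

Several of the tools are classical. Bounding expected length by comparing tests goes
back to Pratt \cite{Pratt}, and Evans, Hansen and Stark \cite{EHS} develop this into
a theory of minimax expected length for restricted parameters. The lower bound of
Section 4 uses Hunt--Stein averaging (see Kiefer \cite{Kie} and, for confidence
sets, Hooper \cite{Hoo}). Our constructions replace randomization by a fine
partition of the sample space, in the spirit of Dvoretzky, Wald and Wolfowitz
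\cite{DWW}.

\section{The model, the point estimators and the confidence intervals considered}

As in \cite{FK10,PS}, we work with independent $N(\theta,\sigma^2)$ observations
$Y_1,\dots,Y_n$, where $n\ge2$ and both parameters are unknown. Let $\bar Y$ and
$S^2$ be the sample mean and the unbiased sample variance. Let $\eta_n>0$ be the
tuning parameter, and fix $\gamma=1-\alpha\in(0,1)$. Put $m=n-1$ and
\[
X=\sqrt n\,\bar Y,\quad \mu=\sqrt n\,\theta,\quad \tau=\sqrt n\,\eta_n,\quad
\psi=\frac\mu\sigma,\quad Z=\frac{X-\mu}\sigma,\quad R=\frac S\sigma .
\]
Thus $Z\sim N(0,1)$ and $mR^2\sim\chi^2_m$ are independent. We write $\phi$, $\Phi$
for the $N(0,1)$ density and distribution function, $Q=1-\Phi$, and $f_m$, $F_m$ for
the $t_m$ density and distribution function. Let $z=\Phi^{-1}(1-\alpha/2)$ and
$t(m)=F_m^{-1}(1-\alpha/2)$.

We multiply estimators of $\theta$ and intervals for $\theta$ by $\sqrt n$, so that
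they refer to $\mu$. The four estimators then have the form
\begin{equation}\label{form}
T=X-B,\qquad B=\tau S\,g\Big(\frac X{\tau S}\Big),
\end{equation}
where $g$ is odd, $g(y)=y$ for $0\le y\le1$ and $0\le g(y)\le1$ for $y>1$. For hard
thresholding, the LASSO, the adaptive LASSO and SCAD (with parameter $a>2$), the
values for $y>1$ are, respectively,
\[
g_H(y)=0,\qquad g_S(y)=1,\qquad g_A(y)=\frac1y,\qquad
g_C(y)=\min\Big\{1,\frac{(a-y)_+}{a-2}\Big\}.
\]
Put $b(x)=\tau g(x/\tau)$. We call $g$ {\sl regular} if it is Lipschitz and $yg'(y)$
is essentially bounded. The functions $g_S$, $g_A$ and $g_C$ are regular.

Let $\DD(T)$ be the class of intervals $D=[\ell(X,S),u(X,S)]$, with Borel endpoints,
such that
\begin{enumerate}
\item[(a)] $T\in D$ for all data values;
\item[(b)] $P_{\mu,\sigma}(\mu\in D)\ge\gamma$ for all $(\mu,\sigma)$.
\end{enumerate}
This is the class in Theorem 1 of \cite{FK10}. With $|D|$ denoting length, define
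\[
\rho(D;\mu,\sigma)=\frac{E_{\mu,\sigma}|D|}{\sigma},\qquad
M(T)=\inf_{D\in\DD(T)}\ \sup_{\mu,\sigma}\ \rho(D;\mu,\sigma).
\]
We write $M_H$, $M_S$, $M_A$, $M_C$ for the four values of $M(T)$. The standard
interval $[X\pm t(m)S]$ has $\rho=2t(m)E(R)=2z+O(1/n)$. Dividing by this number
converts $\rho$ to the ratio of expected lengths used in \cite{FK10}.

\section{The shortest variable-width confidence intervals when the tuning parameter
is chosen for consistent model selection}

In this section $\eta_n\to0$ and $\tau\to\infty$ as $n\to\infty$, with no further
condition on the rates. Define
\[
L=\sqrt{2\log\tau},\qquad v=\sqrt{1+\frac{\tau^2}{2m}},\qquad
\beta=\sup_\psi E|b(\psi+Z)| .
\]

\begin{theorem}\label{main}
(i) If $T$ is any estimator that vanishes whenever $|X|\le\tau S$, then
$M(T)\ge\gamma(\tau-vL/2)+o(1)$. Hard thresholding attains this bound:
\[
M_H=\gamma\big(\tau-\tfrac12vL\big)+o(1).
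\]
(ii) If $T$ has the form \eqref{form} with $g$ regular, then
$M(T)=\gamma(\beta+L)+o(1)$. In particular,
\begin{gather*}
M_A=\gamma\big(\tau+L-\sqrt{2/\pi}\big)+o(1),\\
M_C=\gamma(\tau+L)+o(1),\qquad M_S=\gamma(\tau+L)+o(1).
\end{gather*}
\end{theorem}

\noindent Theorem \ref{main} is proved in Appendix B, using the lemmas of
Appendix A. The factor $v$ is the effect of estimating $\sigma$. It tends to 1, but
it can be dropped only if $\eta_n^2L\to0$.

The second term arises as follows. When the estimate is about $\tau$ away from $\mu$,
an interval that covers $\mu$ has length about $\tau$ or more. An efficient interval
is therefore long with probability barely above $\gamma$, and it must almost never
miss when it is long. For the continuous estimators, this forces it to extend about
$L$ beyond $X$. For hard thresholding, coverage is cheap once $X$ crosses the
threshold. This pays for some misses below the threshold, and there the interval
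need only extend halfway from $X$ to the threshold.

The next result concerns a single parameter value.

\begin{theorem}\label{point}
Suppose either that $g$ is regular and $\psi$ is unrestricted, or that $g=g_H$ and
$|\psi|\le\tau-vL$. Uniformly over these parameter values,
\[
\inf_{D\in\DD(T)}\rho(D;\mu,\sigma)=\gamma|b(\psi)|+O(1).
\]
Moreover, there are intervals $D_n\in\DD(T)$ with $\sup\rho=M(T)+o(1)$ that, for
large $n$, satisfy $\rho(D_n;\mu,\sigma)\le\gamma|b(\psi)|+5L$ at all of these
parameter values.
\end{theorem}

\noindent The proof is in Appendix C. The point $\theta_n=\sigma\eta_n/2$ of
\cite{FK10} has $b(\psi)=\tau/2$. So, for each of the four estimators, the infimum
of the ratio in their Theorem 1 is
\[
\frac{(1-\alpha)\sqrt n\,\eta_n}{4z}+O(1).
\]
For regular $g$, the ratio diverges along a sequence $\psi_n$ for every choice of
intervals if and only if $|b(\psi_n)|\to\infty$. For the adaptive LASSO, for example,
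this means that $|\psi_n|\to\infty$ and $\psi_n=o(\tau^2)$.

\section{The exact minimax expected length for the LASSO when the sample size and
the tuning parameter are arbitrary}

Now let $n\ge2$ and $\tau>0$ be fixed. For $0\le c\le K$, let $I(K,c)$ be the closed
interval with
\[
\text{centre }\ \operatorname{sign}(X)\Big(|X|-\frac{K-c}2S\Big)_+
\quad\text{and length }\ (K+c)S .
\]
The interval $I(\tau,c)$ is centred on a LASSO estimate with a reduced threshold.
Kaplan and Liu \cite{KL} also move the centre of an interval towards an unbiased
estimator, in a different setting.

\begin{theorem}\label{exact}
If $\tau\le t(m)$, then $M_S=2t(m)E(R)$. If $\tau>t(m)$, define $c_0$ by
$F_m(c_0)-F_m(-\tau)=\gamma$. Then
\[
M_S=\gamma\,E(R)\min_{c_0\le c\le\tau}\frac{\tau+c}{F_m(c)-F_m(-\tau)}
\ >\ 2t(m)E(R).
\]
If, in addition, $(\tau+c_0)f_m(c_0)\le\gamma$, then $M_S=(\tau+c_0)E(R)$ and
$I(\tau,c_0)$ is minimax. For every $\tau$, every estimator of the form \eqref{form}
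satisfies $M(T)\le M_S$.
\end{theorem}

\noindent The proof is in Appendix D. Thus containing the LASSO estimate costs
nothing in maximum expected length exactly when $\tau\le t(m)$. This agrees with the
cutoff 1.96 computed in \cite{FK10} for one particular 95\% interval. The LASSO,
which is the best estimator in the comparison of \cite{PS}, is never better than any
of the others here.

To illustrate, take $\gamma=0.95$ and $n$ large. Then $I(\tau,c_0)$ is minimax for
$\tau$ between 1.96 and about 7.5. At $\tau=3$ its length is about 4.66, compared
with 3.92 for the standard interval and 9.29 for the shortest LASSO interval of
\cite{PS}.

\section{Confidence intervals with monotone endpoints when the tuning parameter is
chosen for consistent model selection}

The intervals constructed for Theorem \ref{main} sometimes collapse to the point
estimate. They show that the lower bounds are sharp, but they would be unattractive
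in practice. Let $M^\uparrow$ be the minimax value over the intervals in $\DD(T)$ of
the form $[S\ell_0(X/S),\,Su_0(X/S)]$ with $\ell_0$ and $u_0$ nondecreasing. The
intervals in Theorem 2 of \cite{FK10} have this form.

\begin{theorem}\label{mono}
Suppose that $\eta_n\to0$, $\tau\to\infty$ and $\gamma\ge1/2$. With
$z_1=\Phi^{-1}(\gamma)$,
\begin{align*}
M_H^\uparrow&=\tau-vL+z_1+o(1), & M_A^\uparrow&=\tau-\sqrt{2/\pi}+z_1+o(1),\\
M_C^\uparrow&=\tau+z_1+o(1), & M_S^\uparrow&=\tau+z_1+o(1).
\end{align*}
\end{theorem}

\noindent The proof is in Appendix E. To first order, monotonicity multiplies the
minimax length by $1/\gamma$. The result is still half the fixed-width length, and
the ranking of the estimators is unchanged.

\section{Conclusion}

Under consistent model selection, the divergence found in \cite{FK10} has worst-case
size $\gamma\tau$, and the terms that follow depend on how the estimator behaves
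beyond its threshold. Hard thresholding is asymptotically optimal among all
estimators that vanish below a given threshold. For the LASSO the minimax length is
known in every sample. For the other three estimators with bounded $\tau$, Theorem
\ref{exact} gives only an upper bound.

\appendix

\section{Three lemmas}

Except in Lemma \ref{thin} and Appendix D, we assume that $\eta_n\to0$,
$\tau\to\infty$ and $n$ is large. Then $\tau^2\le m$ and $L^2\le\log m$. The letter
$C$ denotes constants that may depend on $\gamma$, $g$ and a fixed $\delta\in(0,1)$.
Put
\[
\kappa=\frac\tau{\sqrt{2m}},\qquad N=\sqrt{2m}\,(S-1),\qquad W=\tau(R-1),\qquad
A=\{|X|\le\tau S\}.
\]
Thus $\kappa\to0$, $v^2=1+\kappa^2$ and $\tau S=\tau+\kappa N$. When $\sigma=1$ we
have $S=R$ and $W=\kappa N$. Note that $E(R)\le1$. Let $G_{\mu,h}$ be the law under
which $X$ and $N$ are independent $N(\mu,1)$ and $N(h,1)$ variables.

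\begin{lemma}\label{tails}
(i) For $x>0$, $P(|R-1|>x)\le2e^{-mx^2/2}$. Hence
$P(|W|>x)\le2e^{-x^2/(4\kappa^2)}$ and $E(W^2)\to0$.

\noindent(ii) $P(|Z|>LR)=O(1/(\tau L))$ and $P(|Z|>2LR)=O(\tau^{-4})$.

\noindent(iii) Let $\sigma=1+h/\sqrt{2m}$. For all $\mu$, all $|h|\le L$ and all
events $H$ determined by $(X,N)$,
\[
P_{\mu,\sigma}(H)\le2G_{\mu,h}(H)+\tau^{-4},\qquad
G_{\mu,h}(H)\le2P_{\mu,\sigma}(H)+\tau^{-4}.
\]
\end{lemma}

\begin{proof}
(i) The Chernoff bound for the tail of $R$ beyond $r$ is
$\exp\{-m(r^2-1-2\log r)/2\}$, and $r^2-1-2\log r\ge(r-1)^2$.

(ii) By (i), $|R-1|\le m^{-1/2}\log m$ except with probability $O(\tau^{-4})$. On this
event $xR\ge x-1/x$ for $x\in\{L,2L\}$. Now use $Q(x-1/x)\le C\phi(x)/x$ and
$e^{-L^2/2}=1/\tau$.

(iii) The density of $R$ is proportional to $r^{m-1}e^{-mr^2/2}$. By Taylor's and
Stirling's formulas, the density of $\sqrt{2m}(R-1)$ is
$\phi(y)\exp\{O((1+|y|^3)/\sqrt m)\}$ for $|y|\le2\log m$. Under $P_{\mu,\sigma}$,
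\[
(X-\mu,\,N-h)=\sigma\big(Z,\,\sqrt{2m}(R-1)\big),
\]
and $(\sigma-1)\log^2m\to0$. So the ratio of the densities of $(X-\mu,N-h)$ under the
two laws tends to 1 uniformly on $[-\log m,\log m]^2$. The complement of this square
has probability at most $m^{-2}\le\tau^{-4}$ under both laws.
\end{proof}

Since $A^c=\{X-\kappa N>\tau\}\cup\{X+\kappa N<-\tau\}$, part (iii) gives, for
$\mu\ge0$,
\begin{equation}\label{Ac}
\tfrac12Q\Big(\frac{\tau-\mu+\kappa h}v\Big)-\tau^{-4}\le P_{\mu,\sigma}(A^c)
\le2Q\Big(\frac{\tau-\mu+\kappa h}v\Big)+2\tau^{-4}.
\end{equation}
The probability of $A$ depends on the parameters only through $|\psi|$. Taking $h=0$
and using $Q(x)\sim\phi(x)/x$, we obtain, uniformly in the ranges shown,
\begin{align}
\tau P(A^c)&\to0 &&\text{for }|\psi|\le\tau-vL,\label{below}\\
\tau P(A^c)/L&\to\infty &&\text{for }|\psi|\ge\tau-vL+\delta.\label{above}
\end{align}

For $q\in(0,1)$ and $k\ge1$, let $U_k$ be the event that the fractional part of
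$kX/S$ is less than $q$. This event will take the place of a coin toss.

\begin{lemma}\label{thin}
Fix $n$, $\tau$ and $q$. Suppose that $w_\psi(x,s)$ is either the indicator of a Borel
set whose sections for fixed $s$ are unions of a bounded number of intervals, or
$s\,w(x/s)$, where $w$ is bounded and is Lipschitz on each of finitely many intervals
covering $\mathbb R$. Then
\[
\sup_\psi\big|E_{\psi,1}\big[w_\psi(X,S)(\1_{U_k}-q)\big]\big|=O(1/k).
\]
\end{lemma}

\begin{proof}
Given $S=s$, the function $\1_{U_k}-q$ of $x$ has an antiderivative bounded by $s/k$.
The function $w_\psi(x,s)\phi(x-\psi)$ has total variation $O(1+s)$ in $x$, uniformly
in $\psi$. Integrate by parts in $x$ and then average over $S$.
\end{proof}

\begin{lemma}\label{indep}
Let $O_n$ be events determined by $(X,S)$ such that $P_{\psi_n+y,1}(O_n)\to\gamma$
for every $y\in[-1,1]$. Let $w_n$ be functions with a common Lipschitz constant and
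$w_n(0)=0$. Then $E_{\psi_n,1}[w_n(Z)(\1_{O_n}-\gamma)]\to0$.
\end{lemma}

\begin{proof}
For $\sigma=1$, the function $r_n(x)=P(O_n\mid X=\psi_n+x)-\gamma$ does not depend on
$\mu$, and $|r_n|\le1$. Every subsequence has a further subsequence along which
$r_n\to r$ weakly in $L^2(\phi)$ and $w_n\to w$ strongly in $L^2(\phi)$. The latter
follows from the Arzel\`a--Ascoli theorem and dominated convergence. The hypothesis
gives $\int r(x)e^{xy}\phi(x)\,dx=0$ for $|y|\le1$, so $r=0$ by completeness of the
normal location family. Hence $\int w_nr_n\phi\to0$.
\end{proof}

\section{Proof of Theorem \ref{main}}

The intervals constructed in this appendix are scale equivariant, so it suffices to
evaluate them at $\sigma=1$, $\mu=\psi$.

\subsection*{The lower bound in (i)}

Take any sequence of intervals $D\in\DD(T)$. We need only consider those $n$ for
which $\sup\rho\le\gamma\tau$. Put
\[
\psi_0=\tau-vL,\qquad \xi=\tau-\tfrac12vL,\qquad V=\tfrac12(X-\psi_0+\kappa N),\qquad
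O=A\cap\{u\ge\tau-2L\}.
\]
Write $P_0$ and $E_0$ for probability and expectation at $(\psi_0,1)$, where
$V=(Z+W)/2$. On $O$ we have $0\in D$, so $|D|\ge u\ge\tau-2L$.

Let $\mu\ge\tau-2L$ and $\sigma=1+h/\sqrt{2m}$, with $|h|\le L$. The bound on $\rho$
and condition (b) give
\begin{equation}\label{squeeze}
\gamma-P_{\mu,\sigma}(A^c)\le P_{\mu,\sigma}(O\cap\{u\ge\mu\})\le P_{\mu,\sigma}(O)
\le\frac{\sigma\gamma\tau}{\tau-2L}\le\gamma+\frac{CL}\tau .
\end{equation}
Consequently
\begin{equation}\label{waste}
P_{\mu,\sigma}(O\cap\{u<\mu\})\le P_{\mu,\sigma}(A^c)+CL/\tau .
\end{equation}

We use \eqref{waste} to show that $\Gamma=O\cap\{u<\xi+V-2\delta\}$ is negligible
under $P_0$. For $|y|\le\sqrt L$, set
\[
\lambda=\tfrac12vL+y-\delta,\qquad \mu=\psi_0+\lambda=\xi+y-\delta,\qquad
h=\kappa\lambda,
\]
and let $\Gamma_y=O\cap\{u<\mu\}\cap\{V\ge y\}$. Here
$(\tau-\mu+\kappa h)/v=v\lambda-2(y-\delta)/v>0$. By \eqref{Ac}, \eqref{waste} and
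$Q(x)\le e^{-x^2/2}$,
\[
P_{\mu,\sigma}(\Gamma_y)\le2\exp\{-\tfrac12v^2\lambda^2+2\lambda(y-\delta)\}+CL/\tau .
\]
On $\Gamma_y$,
\[
\frac{dG_{\psi_0,0}}{dG_{\mu,h}}=\exp\{\tfrac12v^2\lambda^2-2\lambda V\}
\le\exp\{\tfrac12v^2\lambda^2-2\lambda y\}=\tau^{1/4+o(1)} .
\]
Two applications of Lemma \ref{tails}(iii) now give, uniformly in $y$,
\[
P_0(\Gamma_y)\le Ce^{-2\lambda\delta}+\tau^{-3/4+o(1)}\le Ce^{-\delta L/2}.
\]
If $\Gamma$ occurs and $|V|\le\sqrt L-1$, then $\Gamma_y$ occurs for $y$ equal to the
largest multiple of $\delta$ not exceeding $V$. There are at most $C\sqrt L$ such
multiples, and $P_0(|V|>\sqrt L-1)\le Ce^{-L}$ by Lemma \ref{tails}(iii). Therefore
$L^2P_0(\Gamma)\to0$.

On $O$ we have $\xi+V-2\delta-u\le2L+|V|$. Hence
\[
E_0|D|\ge E_0(u\1_O)\ge(\xi-2\delta)P_0(O)+E_0(V\1_O)-E_0\big[(2L+|V|)\1_\Gamma\big].
\]
The last term tends to 0 by the Cauchy--Schwarz inequality. By \eqref{below} and
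\eqref{squeeze}, $P_0(O)\ge\gamma-o(1/\tau)$. By \eqref{Ac} and \eqref{squeeze},
$P_{\psi_0+y,1}(O)\to\gamma$ for $|y|\le1$. Lemma \ref{indep} with $w_n(x)=x$,
together with $E|W|\to0$, then gives $E_0(V\1_O)\to0$. Thus
$E_0|D|\ge\gamma\xi-2\delta+o(1)$, and $\delta$ is arbitrary.

\subsection*{The upper bound in (i)}

Let $T$ be the hard-thresholding estimator. Define
\[
c(x)=\begin{cases}
\min\{2L,\ \frac12(\tau-x)+\delta\}&\text{if }x\le\tau-L/2,\\
2L&\text{if }x>\tau-L/2,\end{cases}
\]
so that $L/4\le c(x)\le2L$. Put $I_0=[X-Sc(-X/S),\,X+Sc(X/S)]$, and let $D_0$ be the
convex hull of $I_0\cup\{T\}$. Take $q=\gamma+\tau^{-2}$. Let $D=\{0\}$ on
$A\setminus U_k$ and $D=D_0$ otherwise. Then (a) holds. By Lemma \ref{thin}, we can
choose $k$ so that, for all $\psi$,
\begin{align}
P(\psi\in D)&\ge q+(1-q)P(A^c)-P(\psi\notin I_0)-\tau^{-4},\label{cov}\\
E|D|&\le qE(|D_0|\1_A)+E(|D_0|\1_{A^c})+\tau^{-4}.\label{len}
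\end{align}
The right-hand sides are even in $\psi$. So let $\psi\ge0$, and put $d=\tau-\psi$.

{\sl Coverage.} Let $H_1=\{\psi\notin I_0,\ |Z|\le2LR\}$. By Lemma \ref{tails}(ii),
$P(\psi\notin I_0)\le P(H_1)+C\tau^{-4}$. On $H_1$ we have $X/S\ge-2L$, so the lower
endpoint of $I_0$ is $X-2LS\le\psi$. Therefore $X+Sc(X/S)<\psi$, which forces
$c(X/S)<2L$. It follows that, on $H_1$,
\[
Z<-LR/4\qquad\text{and}\qquad Z+W+2\delta R<-d .
\]
The first inequality shows that $P(H_1)\to0$ uniformly in $\psi$. The second, with
Lemma \ref{tails} and $P(R<1/2)\le\tau^{-4}$, shows that
\[
P(H_1)\le2Q\big((d+\delta)/v\big)+2\tau^{-4}.
\]
On the other hand, $P(A^c)\ge\frac12Q(d/v)-\tau^{-4}$ by \eqref{Ac}. Since
$Q(x+y)\le e^{-xy}Q(x)$ for $x,y\ge0$, there is a constant $d_0$ such that
\[
(1-q)P(A^c)\ge P(H_1)-C\tau^{-4}
\]
for $d\ge d_0$. The same inequality holds for $d<d_0$, because $P(A^c)$ is then
bounded away from 0. By \eqref{cov}, the coverage probability is at least
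$q-C\tau^{-4}\ge\gamma$.

{\sl Length.} We always have $|D_0|\le|X|\1_A+4LS$. So \eqref{len} gives
\begin{equation}\label{crude}
E|D|\le qE(|X|\1_A)+4L+\tau^{-4}.
\end{equation}
If $\psi\le\tau/2$, this is less than $\gamma(\tau-L)$. The same is true if
$\psi\ge\tau-vL+\delta$, by \eqref{above} and
\begin{equation}\label{gain}
E(|X|\1_A)\le\tau-\tau P(A^c)+E|W| .
\end{equation}

It remains to consider $\tau/2<\psi<\tau-vL+\delta$. Let $H_2$ be the complement of
$\{2LS\le X\le(\tau-L/2)S\}$. On $H_2$ we have $|Z|>L/8$ or $|W|>L/8$, so
$L^2P(H_2)\to0$. Off $H_2$, the lower endpoint of $D_0$ is 0 and the upper endpoint
is at most $(X+\tau S)/2+\delta S$. Also $A^c\subset H_2$, and $|X|\le(|X|+\tau S)/2$
on $A$. Hence \eqref{len} gives
\begin{align*}
E|D|&\le\tfrac12qE(|X|+\tau S)+\delta+4LE(S\1_{H_2})+\tau^{-4}\\
&\le\tfrac12\gamma(\psi+\tau)+\delta+o(1)
\le\gamma(\tau-\tfrac12vL)+2\delta+o(1),
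\end{align*}
uniformly in this range. Since $\delta$ is arbitrary, (i) is proved.

\subsection*{The lower bound in (ii)}

The partial derivatives of $\lambda g(x/\lambda)$ are $g'(y)$ and $g(y)-yg'(y)$, where
$y=x/\lambda$. They are bounded in absolute value by a constant $\Lambda$. Thus $b$ is
$\Lambda$-Lipschitz and
\begin{equation}\label{lip}
|B/\sigma-b(\psi+Z)|\le\Lambda|W| .
\end{equation}
Since $|b|\le\tau=b(\tau)$, we have $\tau-\Lambda\le\beta\le\tau$. Now choose
$\psi_0\ge0$ with $E|b(\psi_0+Z)|\ge\beta-1/\tau$. Then $b(\psi_0)\ge\tau-C$. The
negative part of $b(\psi_0+Z)$ is at most $(\Lambda|Z|-b(\psi_0))_+$, so
$Eb(\psi_0+Z)=\beta+o(1)$. Write $P_0$ and $E_0$ for probability and expectation at
$(\psi_0,1)$.

Let $D\in\DD(T)$. We may assume that $\sup\rho\le\gamma(\tau+L)$. Take $\sigma=1$ and
$|\mu-\psi_0|\le2L$. Except with probability $O(\tau^{-4})$, we have $|Z|\le2L$ and
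$|W|\le L$. In that case \eqref{lip} gives $\mu-T=B-Z\ge\tau-KL$, where
$K=5\Lambda+3$. Put $O=\{u-T\ge\tau-KL\}$. Since $|D|\ge u-T$,
\begin{equation}\label{squeeze2}
\gamma-C\tau^{-4}\le P_{\mu,1}(O\cap\{u\ge\mu\})\le P_{\mu,1}(O)
\le\frac{\gamma(\tau+L)}{\tau-KL}\le\gamma+\frac{CL}\tau .
\end{equation}

For $|y|\le\sqrt L$, set $\lambda=L+y-\delta$, $\mu=\psi_0+\lambda$ and
$\Gamma_y=O\cap\{u<\mu\}\cap\{X-\psi_0\ge y\}$. By \eqref{squeeze2},
$P_{\mu,1}(\Gamma_y)\le CL/\tau$. On $\Gamma_y$,
\[
\frac{dP_0}{dP_{\mu,1}}\le e^{\lambda^2/2-\lambda y}\le e^{(L-\delta)^2/2}
\le C\tau e^{-\delta L}.
\]
So $P_0(\Gamma_y)\le CLe^{-\delta L}$. Let $\Gamma=O\cap\{u<X+L-2\delta\}$. Rounding
$X-\psi_0$ down to a multiple of $\delta$ gives
\[
P_0(\Gamma)\le CL^{3/2}e^{-\delta L}+2Q(\sqrt L-1)=o(L^{-2}).
\]

On $O\setminus\Gamma$ we have $u-T\ge B+L-2\delta$. On $\Gamma$ this inequality fails
by at most $(K+1)L+|W|$, because $B\le\tau+W$. By the Cauchy--Schwarz inequality and
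\eqref{lip},
\begin{align*}
E_0|D|&\ge E_0[(B+L-2\delta)\1_O]+o(1)\\
&=\big(b(\psi_0)+L-2\delta\big)P_0(O)+E_0[w_n(Z)\1_O]+o(1),
\end{align*}
where $w_n(x)=b(\psi_0+x)-b(\psi_0)$. By \eqref{squeeze2} and Lemma \ref{indep}, this
is at least
\[
\gamma\{Eb(\psi_0+Z)+L-2\delta\}+o(1)=\gamma(\beta+L-2\delta)+o(1).
\]
Again $\delta$ is arbitrary.

\subsection*{The upper bound in (ii)}

Let $D_0$ be the convex hull of $T$ and $[X\pm LS]$. Its length is
$LS+\max(|B|,LS)$. Put $q=\gamma/P(|Z|\le LR)+\tau^{-2}$. By Lemma \ref{tails}(ii),
$q=\gamma+o(1/\tau)$. Let $D=D_0$ on $U_k$ and $D=\{T\}$ otherwise. By Lemma
\ref{thin}, we can choose $k$ so that, for all $\psi$,
\[
P(\psi\in D)\ge qP(|Z|\le LR)-\tau^{-4}\ge\gamma
\]
and
\begin{equation}\label{reglen}
E|D|\le q\{L+E\max(|B|,LS)\}+\tau^{-4}.
\end{equation}
If $|b(\psi)|\le\tau/2$, then $E\max(|B|,LS)\le\tau/2+L+C\le\beta$. Otherwise, by
\eqref{lip},
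\[
E(LS-|B|)_+\le E\big(LS+\Lambda|Z|+\Lambda|W|-\tau/2\big)_+\to0,
\]
and $E|B|\le\beta+\Lambda E|W|$. Hence
\begin{equation}\label{maxB}
\sup_\psi E\max(|B|,LS)\le\beta+o(1).
\end{equation}
Together with \eqref{reglen}, this gives $M(T)\le\gamma(\beta+L)+o(1)$.

\subsection*{The values of $\beta$}

For the LASSO and SCAD, $b=\tau$ on $[\tau,2\tau]$. Taking $\psi=3\tau/2$ gives
$\beta=\tau+o(1)$.

For the adaptive LASSO, put $y=\big||x|-\tau\big|$. Then
\[
\frac{\tau y}{\tau+y}\le\tau-|b(x)|\le y .
\]
Taking $\psi=\tau$ gives $\beta\ge\tau-E|Z|$. Conversely, fix $K>0$ and let
$\psi\ge0$. If $\tau\ge K$ and $x\ge K-\tau$, then $\min(y,K)=\min(|x-\tau|,K)$. Also,
$|\psi+Z-\tau|$ is stochastically at least $|Z|$. Therefore
\[
\tau-E|b(\psi+Z)|\ge\frac\tau{\tau+K}\big\{E\min(|Z|,K)-KQ(\tau-K)\big\}.
\]
Letting $n\to\infty$ and then $K\to\infty$ gives $\tau-\beta\to E|Z|=\sqrt{2/\pi}$.
\qed

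\section{Proof of Theorem \ref{point}}

The lower bound follows the argument of \cite{FK10}. By (a),
$|D|\ge|T-\mu|\1\{\mu\in D\}$. For regular $g$, \eqref{lip} gives
\begin{equation}\label{dist}
\Big|\,|T-\mu|/\sigma-|b(\psi)|\,\Big|\le C(|Z|+|W|),
\end{equation}
so that $\rho\ge\gamma|b(\psi)|-C$. For hard thresholding with $|\psi|\le\tau-vL$, we
have $b(\psi)=\psi$, and \eqref{below} gives
$\rho\ge|\psi|\{\gamma-P(A^c)\}=\gamma|\psi|+o(1)$.

For the upper bound, fix an allowed parameter value $(\mu_0,\sigma_0)$ and let
$\psi_0=\mu_0/\sigma_0$. Define $e_n$ by $P(|Z|>e_nR)=\gamma+1/\tau$. This sequence
is bounded. Let $O=\{|X-\mu_0|>e_nS\}$. On $O$, let $D$ be the convex hull of $T$,
$[X\pm KS]$ and $[\mu_0\pm KS]$. Off $O$, let $D=\{T\}$.

Consider any $(\mu,\sigma)$, and put $y=(\mu-\mu_0)/\sigma$. Then
$P(O)=P(|Z+y|>e_nR)\ge\gamma+1/\tau$. If $|y|\le K/2$, the coverage probability is at
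least $P(O)-P(R<1/2)\ge\gamma$. If $|y|>K/2$, it is at least
$P(|Z+K/2|>e_nR)-P(|Z|>KR)$. This exceeds $\gamma$ for all large $n$ if $K$ is a
large enough constant. So $D\in\DD(T)$.

We have $|D|\le(|T-\mu_0|+|X-\mu_0|+2KS)\1_O$. At $(\mu_0,\sigma_0)$,
\[
|T-\mu_0|/\sigma_0\le|b(\psi_0)|+C(|Z|+|W|).
\]
This follows from \eqref{dist} for regular $g$, and from $T\in\{0,X\}$ for hard
thresholding. Hence
$\rho(D;\mu_0,\sigma_0)\le(\gamma+1/\tau)|b(\psi_0)|+C\le\gamma|b(\psi_0)|+C+1$.

For the last assertion, take the intervals of Appendix B. For hard thresholding, let
$\delta\to0$ sufficiently slowly and apply \eqref{crude}. For regular $g$, apply
\eqref{lip} and \eqref{reglen}. \qed

\section{Proof of Theorem \ref{exact}}

{\sl A supporting line.} Let $p(\lambda)$ be the largest $t_m$ probability of an
interval of length $\lambda$ that contains $-\tau$. Since $f_m$ is symmetric and
unimodal,
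\[
p(\lambda)=\begin{cases}F_m(\lambda-\tau)-F_m(-\tau)&\text{if }\lambda\le2\tau,\\
2F_m(\lambda/2)-1&\text{if }\lambda\ge2\tau.\end{cases}
\]
The derivative $p'$ is continuous and positive. It increases strictly on $[0,\tau]$
and decreases strictly on $[\tau,\infty)$. Thus
\[
j(\lambda)=p(\lambda)-\lambda p'(\lambda)=\int_0^\lambda\{p'(x)-p'(\lambda)\}\,dx
\]
is negative on $(0,\tau]$, strictly increasing on $[\tau,\infty)$ and positive at
$2\tau$. Its unique positive zero $\lambda_1$ lies in $(\tau,2\tau)$. The ratio
$\lambda/p(\lambda)$ decreases up to $\lambda_1$ and increases afterwards. Put
\[
\lambda_0=p^{-1}(\gamma),\qquad\lambda_2=\max(\lambda_0,\lambda_1),\qquad
\lambda^*=\frac{\gamma\lambda_2}{p(\lambda_2)}
=\gamma\min_{\lambda\ge\lambda_0}\frac\lambda{p(\lambda)} .
\]
The tangent to $p$ at $\lambda_2$ has slope $\omega=p'(\lambda_2)>0$. It passes
through $(\lambda^*,\gamma)$, whether $\lambda_2$ is $\lambda_0$ or $\lambda_1$. It
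lies above $p$ on $[\tau,\infty)$ by concavity. Its intercept is $j(\lambda_2)\ge0$,
so by convexity it also lies above $p$ on $[0,\tau]$. Therefore
\begin{equation}\label{line}
p(\lambda)\le\gamma+\omega(\lambda-\lambda^*)\quad\text{for all }\lambda\ge0 .
\end{equation}

If $\tau\le t(m)$, then $\lambda_0=2t(m)>\lambda_1$, so $\lambda^*=2t(m)$. If
$\tau>t(m)$, then $\lambda_0=\tau+c_0<2\tau$, and $\lambda^*E(R)$ is the expression
in the theorem. In this case the concave function $p_0(\lambda)=2F_m(\lambda/2)-1$
satisfies $p_0(\lambda_2)>p(\lambda_2)\ge\gamma$. Hence $\lambda_2>2t(m)$ and
$\lambda^*>\gamma\lambda_2/p_0(\lambda_2)\ge2t(m)$. Also, $\lambda_2=\lambda_0$ exactly
when $j(\lambda_0)\ge0$, that is, when $(\tau+c_0)f_m(c_0)\le\gamma$.

\medskip
{\sl The lower bound.} Let $T$ be the LASSO estimator and let $D\in\DD(T)$. For
$K>\max(1,\tau)$, draw $(\mu,\log\sigma)$ uniformly from
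$\Omega=[K^2,2K^2]\times[0,\log K]$, independently of $(Z,R)$. Given $(Z,R)$, the map
\[
(\mu,\log\sigma)\mapsto(X,\log S)=(\mu+\sigma Z,\ \log\sigma+\log R)
\]
is an area-preserving bijection of the plane. The fraction of $\Omega$ that it sends
outside $\Omega$ is at most
\[
\epsilon_K=\min\{1,\ |Z|/K+|\log R|/\log K\}.
\]
So the conditional law of $(X,\log S)$ is within $\epsilon_K$ of the uniform law on
$\Omega$ in total variation. Let $E$ refer to this joint model. Let $E'$ refer to the
model in which $(X,\log S)$ is uniform on $\Omega$ and independent of $(Z,R)$. By
dominated convergence, $E[(1+R)\epsilon_K]\to0$ as $K\to\infty$. Thus $E$ and $E'$
differ by $o(1)$ on any function of $(X,S,Z,R)$ that is bounded in absolute value by
a fixed multiple of $1+R$.

The event $\mu\in D$ can be written as $-Z/R\in(D-X)/S$. Under $E'$ we have
$X/S\ge K>\tau$, so $(D-X)/S$ contains $-\tau$. This interval is also independent of
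$-Z/R\sim t_m$. Put $\bar\lambda=\min(|D|/S,\ \lambda^*+1/\omega)$. By (b),
\eqref{line} and $p\le1$,
\[
\gamma\le E'p(|D|/S)+o(1)\le\gamma+\omega(E'\bar\lambda-\lambda^*)+o(1).
\]
It follows that
\[
\sup\rho\ge E(R\bar\lambda)=E(R)\,E'\bar\lambda+o(1)\ge E(R)\lambda^*+o(1).
\]
Letting $K\to\infty$ gives $M_S\ge\lambda^*E(R)$.

\medskip
{\sl The upper bound.} Let $T$ be any estimator of the form \eqref{form}. If
$\tau\le t(m)$, the standard interval contains $T$, because $|B|\le\tau S$.

For the other case, we first consider $I(K,c)$ in general. Its upper endpoint is
always at least $X+cS$. If $\mu\ge0$ and $X\le\mu+KS$, its centre is at most
$\mu+(K+c)S/2$, so its lower endpoint is at most $\mu$. Thus, for $\mu\ge0$,
\begin{equation}\label{Icov}
\{\mu-cS\le X\le\mu+KS\}\subset\{\mu\in I(K,c)\}.
\end{equation}
The event on the left has probability $F_m(c)-F_m(-K)$. The case $\mu<0$ is symmetric.

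Now let $\tau>t(m)$ and $c=\lambda_2-\tau\in(0,\tau)$. If $X>(\tau-c)S/2$, then
$I(\tau,c)=[X-\tau S,X+cS]$, which contains $T$. The case $X<-(\tau-c)S/2$ is
symmetric. In between, both $T$ and the centre are 0. So $I(\tau,c)$ satisfies (a),
has coverage probability at least $p(\lambda_2)$, and has $\rho=\lambda_2E(R)$.

If $\lambda_2=\lambda_0$, this interval attains $\lambda^*E(R)$. Otherwise, take
$q\in(\gamma/p(\lambda_2),1)$, and report $I(\tau,c)$ on $U_k$ and $\{T\}$ off $U_k$.
By \eqref{Icov} and Lemma \ref{thin}, (b) holds for large $k$, and
$\sup\rho\le q\lambda_2E(R)+O(1/k)$. Letting $k\to\infty$ and then
$q\downarrow\gamma/p(\lambda_2)$ gives $M(T)\le\lambda^*E(R)$. \qed

\section{Proof of Theorem \ref{mono}}

Take $\sigma=1$. Let $\beta^*=\tau-vL$ for hard thresholding, and $\beta^*=\beta$ for
the other three estimators. We must show that $M^\uparrow=\beta^*+z_1+o(1)$.

{\sl The lower bound.} We claim that, for large $n$, every interval in the class
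satisfies $u_0(x)\ge x+z_1-\delta$ for all $|x|\le2\tau$. Suppose that this fails at
points $x=x_n$ along a subsequence, and take $\psi=x+z_1-\delta/2$. By monotonicity,
the interval misses $\psi$ on the event
\[
\{X\le xS\}\cap\{(x+z_1-\delta)S<\psi\}.
\]
Since $|x(S-1)|\le2|W|$, the probability of this event tends to
$\Phi(-z_1+\delta/2)>\alpha$. This contradicts (b).

Now take $\psi=\tau-vL$ for hard thresholding, $\psi=\tau$ for the adaptive LASSO, and
$\psi=3\tau/2$ for the LASSO and SCAD. By \eqref{below}, \eqref{lip} and the
calculation of $\beta$ in Appendix B, $E(B)=\beta^*+o(1)$ in each case. The event
$|X|\le2\tau S$ has probability $1-O(\tau^{-4})$, and on it
$|D|\ge u-T\ge B+(z_1-\delta)S$. Since $|B|\le\tau S$, the Cauchy--Schwarz inequality
gives $E|D|\ge\beta^*+z_1-\delta+o(1)$.

{\sl The upper bound.} Put $c=z_1+\delta$, and choose a constant $K>c$ with
$\Phi(c)-\Phi(-K)>\gamma$. Let $D$ be the convex hull of $I(K,c)\cup\{T\}$. Its
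endpoints have the required form, because $T/S$ is a nondecreasing function of $X/S$
for all four estimators. By \eqref{Icov}, it satisfies (b) for large $n$. Its length
is $cS+\max(|B|,KS)$.

For the three regular estimators, \eqref{maxB} gives $\sup\rho\le\beta^*+c+o(1)$. For
hard thresholding with $|\psi|\le\beta^*+\delta$,
\[
E\max(|B|,KS)\le E\max(|\beta^*+\delta+Z|,KS)=\beta^*+\delta+o(1).
\]
For larger $|\psi|$, \eqref{above} and \eqref{gain} give
$E\max(|B|,KS)\le\tau-2L+K\le\beta^*$. So in every case
$\sup\rho\le\beta^*+z_1+2\delta+o(1)$, and $\delta$ is arbitrary. \qed

\end{document}
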